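\documentclass[oneside,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,times}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Dk}{D_{\kappa}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Ranks Are Enough: The Ordering Induced by $h$-Depth Characterises Probability Measures in Infinite Dimension}
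\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical depth is mostly used through the ordering it induces. In finite dimension this ordering carries strictly less information than the depth itself. We prove that in an infinite-dimensional Hilbert space it determines the whole distribution. For every $h$-depth that is a kernel mean embedding and whose kernel decays at least polynomially, any two different probability measures rank some pair of points of every ball in opposite ways. Nothing is assumed about the measures. The ordering induced by the functional projection depth also determines the distribution. For the Gauss $h$-depth an arbitrarily small piece of one contour is enough, and one ellipsoidal contour forces the distribution to be Gaussian. For other kernels a single contour need not suffice.
\end{abstract}

\section{Introduction: Depth-Based Orderings of Functional Data}

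Curves have no natural order. In functional data analysis (FDA) a statistical depth supplies one, by scoring each point $x$ of a sample space $\calX$ according to its centrality under a distribution $P$. Functional boxplots \cite{Sun2011}, outlier rules \cite{Febrero2008} and rank tests \cite{Liu1993} are all built on such orderings. Throughout, $\calX$ is a real separable Hilbert space, for instance $L^2([0,1])$, and $\calP(\calX)$ is the set of its Borel probability measures. We study the following widely used depth, due to Cuevas, Febrero and Fraiman \cite{Cuevas2006,Cuevas2007}.

\begin{definition}\label{def:depth}
Let $\kappa\colon[0,\infty)\to[0,1]$ be continuous and non-increasing, with $\kappa(0)=1$ and limit zero at infinity. The \emph{$h$-depth} of $x\in\calX$ under $P\in\calP(\calX)$ is
\[ \Dk(x;P)=\int_\calX\kappa(\norm{x-y})\,dP(y). \]
The set $R_\alpha(P)=\{x\colon \Dk(x;P)\ge\alpha\}$ is the \emph{central region} at level $\alpha$, and its boundary $C_\alpha(P)$ is the \emph{contour}. The choice $\kappa(t)=e^{-t^2/2}$ gives the \emph{Gauss $h$-depth}.
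\end{definition}

The bandwidth $h$ is fixed, and is absorbed into $\kappa$.

A basic question about any depth is whether it determines $P$. The halfspace depth does not \cite{Nagy2021}. Wynne and Nagy \cite{WynneNagy} observed that many $h$-depths are \emph{kernel mean embeddings} (KMEs). Using results of Wynne and Duncan \cite{WynneDuncan}, they deduced that for the Gauss and inverse multi-quadric kernels the function $x\mapsto\Dk(x;P)$ does determine $P$. The work of Ziegel, Ginsbourger and D\"umbgen \cite{Ziegel2024} extends this to all non-constant radial kernels on Hilbert spaces.

These theorems concern the numerical values of the depth. Ranks and central regions of given probability content do not see those values, since they are unchanged when the depth is composed with an increasing function. To know what such procedures can detect, one has to ask whether the \emph{ordering} determines $P$.

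\begin{definition}
Points $x,x'\in\calX$ form a \emph{discordant pair} for $P,Q\in\calP(\calX)$ and a depth $D$ if
\[ \bigl(D(x;P)-D(x';P)\bigr)\bigl(D(x;Q)-D(x';Q)\bigr)<0. \]
The depth has the \emph{ordinal characterisation property} if a discordant pair exists whenever $P\ne Q$.
\end{definition}

In $\bbR^d$ this property fails for the usual depths. Both $N(0,I)$ and $N(0,2I)$ order points by their distance from the origin, and this is so for the $h$-depth as well. The question is also outside the reach of the theory of characteristic kernels. That theory treats the linear equation $\Dk(\cdot;Q)=\Dk(\cdot;P)$, whereas we face $\Dk(\cdot;Q)=\psi(\Dk(\cdot;P))$ with an unknown function $\psi$.

We show that the obstruction disappears in infinite dimension. As far as we know, these are the first depths shown to have the ordinal characterisation property. The argument starts by displacing a point along an orthonormal sequence. Displacements of this kind are an old device in uniqueness theorems for potentials of measures on Banach spaces; see \cite{Linde1986,Koldobskii1991} for that theory. For the Gauss kernel the device settles the question quickly. For heavier-tailed kernels, such as the inverse multi-quadric and Mat\'ern kernels, it leads to a nonlinear rigidity problem, whose solution is the main part of the paper.

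Section~\ref{sec:KME} describes the kernels and introduces a lifted version of the KME. Section~\ref{sec:rigidity} proves that no nonlinear function of a lifted KME is again a lifted KME. Section~\ref{sec:order} derives the main result, Theorem~\ref{thm:main}, according to which the ordering inside any ball determines $P$. Section~\ref{sec:contours} asks how many contours are needed, and shows that for the Gauss $h$-depth a piece of one is enough. Section~\ref{sec:testing} gives consequences for rank-based comparison of distributions, and Section~\ref{sec:conclusion} concludes.

\section{Radial Kernel Mean Embeddings}\label{sec:KME}

\subsection{Admissible Kernels}

When $\dim\calX=\infty$, Schoenberg's theorem \cite{Schoenberg1938} says that for $\kappa$ as in Definition~\ref{def:depth} the function $k(x,y)=\kappa(\norm{x-y})$ is positive definite exactly when
\begin{equation}\label{eq:schoenberg}
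\kappa(t)=\varphi(t^2),\qquad \varphi(w)=\int_{(0,\infty)}e^{-\lambda w}\,d\mu(\lambda),
\end{equation}
for a probability measure $\mu$ on $(0,\infty)$. In that case $\Dk(\cdot;P)$ is the KME of $P$ \cite[Theorems 2 and 3]{WynneNagy}. The function $\varphi$ is convex and strictly decreasing on $[0,\infty)$. It is holomorphic for $\Re w>0$, where $\abs{\varphi(w)}\le\varphi(\Re w)$.

\begin{definition}
We call $\kappa$ \emph{admissible} if it has the form \eqref{eq:schoenberg} and $\kappa(t)=O(t^{-\gamma})$ as $t\to\infty$ for some $\gamma>0$.
\end{definition}

The Gauss kernel, the inverse multi-quadric kernels $(1+t^2)^{-\beta}$ with $\beta>0$, the Laplace kernel $e^{-t}$ and all Mat\'ern kernels are admissible, at every bandwidth. The next example shows why the dimension should matter.

\begin{example}\label{ex:gauss}
Let $P$ be Gaussian with mean $m$ and covariance operator $C$. Its Gauss $h$-depth is proportional to $\exp(-\frac12\ip{(I+C)^{-1}(x-m)}{x-m})$ \cite[Example 3]{WynneNagy}. The ordering therefore identifies $I+C$ up to a scalar factor. In $\bbR^d$, every $c>1$ gives another covariance $c(I+C)-I$ with the same ordering. In infinite dimension this operator is trace class only for $c=1$.
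\end{example}

\subsection{The Lifted Embedding}

Let $\nu$ be a finite signed Borel measure on $\calX$, with total variation $\norm{\nu}$ and Fourier transform $\widehat\nu(\xi)=\int e^{i\ip{\xi}{y}}d\nu(y)$. For $x\in\calX$ and $u\ge0$ define the \emph{lifted embedding}
\[ F_\nu(x,u)=\int_\calX\varphi(u+\norm{x-y}^2)\,d\nu(y)=\int_{(0,\infty)}e^{-\lambda u}G_\nu(x,\lambda)\,d\mu(\lambda), \]
where $G_\nu(x,\lambda)=\int e^{-\lambda\norm{x-y}^2}d\nu(y)$. Thus $F_P(x,t^2)$ is the depth of the point $(x,t)$ when $P$ is regarded as a measure on $\calX\oplus\bbR$. The function $F_\nu$ is continuous.

\begin{lemma}\label{lem:basic}
Assume \eqref{eq:schoenberg}.
\begin{enumerate}[label=(\roman*)]
\item For $x,v\in\calX$, the map $(z,w)\mapsto F_\nu(x+zv,w)$ extends holomorphically to $\{\Re w>(\Im z)^2\norm{v}^2\}$. Moreover $\abs{F_\nu(x,w)}\le\norm{\nu}\varphi(\Re w)$.
\item $\abs{F_\nu(x,u)}\le\varphi(u)\sup_\xi\abs{\widehat\nu(\xi)}$ for all $x\in\calX$ and $u\ge0$.
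\item If $G_\nu(\cdot,\lambda)$ vanishes on a non-empty open set for some $\lambda>0$, then $\nu=0$.
\item For $P\in\calP(\calX)$ we have $0<F_P(x,u)\le\varphi(u)$, and $\partial_uF_P<0$ for $u>0$. For each $u\ge0$ the function $F_P(\cdot,u)$ attains its maximum.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The argument of $\varphi$ is $w+\norm{x-y}^2+2z\ip{v}{x-y}+z^2\norm{v}^2$. Its real part is at least $\Re w-(\Im z)^2\norm{v}^2$, so the integrand is bounded and holomorphic.

(ii) If $\Pi$ is an orthogonal projection of finite rank, then $e^{-\lambda\norm{\Pi(x-y)}^2}=\bbE e^{i\ip{\zeta}{y-x}}$ for a Gaussian vector $\zeta$. The $\nu$-integral of this function is thus at most $\sup\abs{\widehat\nu}$ in modulus. Let $\Pi$ increase to the identity and integrate over $\lambda$.

(iii) Take $x$ in the open set and put $d\sigma(y)=e^{-\lambda\norm{x-y}^2}d\nu(y)$. For every $v$ the function $z\mapsto\int e^{2\lambda z\ip{v}{y}}d\sigma(y)$ is entire and vanishes for small real $z$. Taking $z=i$ gives $\widehat\sigma=0$. Hence $\sigma=0$ and $\nu=0$.

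(iv) Only the last claim needs proof. The function tends to zero as $\norm{x}\to\infty$, so a maximising sequence has a weakly convergent subsequence. Its limit is a maximiser, by weak lower semicontinuity of the norm and Fatou's lemma.
\end{proof}

For $0<\alpha<\Dk(x;P)$ let $u_P(x,\alpha)$ be the unique $u>0$ with $F_P(x,u)=\alpha$. By Lemma~\ref{lem:basic} and the implicit function theorem, it is real-analytic in $\alpha$ and along lines in $x$. In infinite dimension the extra coordinate can be simulated inside $\calX$.

\begin{lemma}\label{lem:lift}
Let $(e_n)$ be an infinite orthonormal sequence in $\calX$ and $P\in\calP(\calX)$. Then $\Dk(x+te_n;P)\to F_P(x,t^2)$ uniformly on compact sets of $(x,t)$. If $0<\alpha<\Dk(x;P)$, there are $t_n\to u_P(x,\alpha)^{1/2}$ with $x+t_ne_n\in C_\alpha(P)$ for all large $n$.
\end{lemma}
\begin{proof}
For every $y$ we have $\norm{x+te_n-y}^2\to t^2+\norm{x-y}^2$, so pointwise convergence follows by dominated convergence. Since $\kappa$ is uniformly continuous, the functions are equicontinuous in $(x,t)$, which gives uniformity. If $0<t'<u_P(x,\alpha)^{1/2}<t''$, then for large $n$ the point $x+t'e_n$ lies in $R_\alpha(P)$ and $x+t''e_n$ does not. The segment between them meets $C_\alpha(P)$.
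\end{proof}

\section{Rigidity of Lifted Kernel Mean Embeddings}\label{sec:rigidity}

In this section the dimension of $\calX$ may be finite or infinite.

\begin{theorem}\label{thm:rigidity}
Let $\kappa$ be admissible, $P\in\calP(\calX)$, and let $\nu$ be a finite signed measure on $\calX$. Suppose that for some function $\chi$ we have $F_\nu=\chi\circ F_P$ on a non-empty open subset of $\calX\times(0,\infty)$. Then $\nu=\nu(\calX)P$.
\end{theorem}

After subtracting $\nu(\calX)P$ from $\nu$ and rescaling, we may assume
\[ \nu(\calX)=0,\qquad\norm{\nu}\le1, \]
and we must show that $\nu=0$. These assumptions and those of the theorem stand for the rest of the section.

We let $u\to\infty$. The probability measures
\[ d\mu_u(\lambda)=\varphi(u)^{-1}e^{-\lambda u}\,d\mu(\lambda) \]
then converge weakly to the point mass at $\lambda_0=\inf\supp\mu$, and their means converge to $\lambda_0$. If $\lambda_0>0$, a Gauss kernel survives in the limit and the proof is short. If $\lambda_0=0$, a complex rescaling shows that $\widehat\nu$ vanishes near the origin. Without moment assumptions this does not imply $\nu=0$, and a second argument is needed. The gap in the spectrum forces $F_\nu$ to oscillate in $x$, while its dependence on $F_P$ makes it nearly constant around a maximiser of $F_P(\cdot,u)$. We turn this into a contradiction using analogues of the classical inequalities of Bohr and Bernstein.

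\subsection{From a Local Identity to a Spectral Gap}

\begin{lemma}\label{lem:global}
There is $u_*>0$ such that, with $\chi$ redefined to be real-analytic on $(0,\varphi(u_*))$,
\begin{equation}\label{eq:global}
F_\nu(x,u)=\chi(F_P(x,u))\qquad\text{for all }x\in\calX,\ u>u_*.
\end{equation}
\end{lemma}
\begin{proof}
Let $(x_1,u_1)$ lie in the given open set. The function $b=F_P(x_1,\cdot)$ is an analytic diffeomorphism from $(0,\infty)$ onto $(0,b(0))$. Near $b(u_1)$ the function $\chi$ agrees with the analytic function $F_\nu(x_1,\cdot)\circ b^{-1}$, and we replace it by the latter. The identity still holds near $(x_1,u_1)$. As $F_P$ decreases in $u$, the identity theorem extends it to all $u\ge u_1$ and $x$ near $x_1$. Choose $u_*>u_1$ with $\varphi(u_*)<b(0)$. For $u>u_*$ both sides are defined and analytic on every line through $x_1$, so they agree everywhere.
\end{proof}

The decay of $\kappa$ is used only in the next lemma.

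\begin{lemma}\label{lem:gap}
If $\lambda_0=0$, there is a symmetric, positive semi-definite, trace class operator $S$ such that $\widehat\nu(\xi)=0$ whenever $\ip{S\xi}{\xi}\le1$.
\end{lemma}
\begin{proof}
Fix $M>1+2/\gamma$. If $\varphi\varphi''>M(\varphi')^2$ held for all large $u$, then $\varphi^{1-M}$ would be eventually concave, and hence $O(u)$. This contradicts $\varphi(u)=O(u^{-\gamma/2})$. So there are $u_n\to\infty$, all larger than $u_*$, at which $\varphi\varphi''\le M(\varphi')^2$.

Let $\lambda_n\to0$ be the mean of $\mu_{u_n}$, and let $\Lambda_n$ have the law of $\lambda/\lambda_n$ under $\mu_{u_n}$. Then $\bbE\Lambda_n=1$ and $\bbE\Lambda_n^2\le M$. Passing to a subsequence, $\Lambda_n$ converges in law to some $\Lambda\ge0$ with $\bbE\Lambda=1$. The function $L(\omega)=\bbE e^{-\Lambda\omega}$ has $L'(1)\ne0$. Choose a closed disc $\Delta\subset\{\Re\omega>0\}$ centred at $1$ in which $L-L(1)$ has no other zero, and $\delta>0$ such that $\abs{L-L(1)}\ge4\delta$ on $\partial\Delta$.

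Fix $\xi\in\calX$ such that
\begin{equation}\label{eq:smallxi}
\int\min\{2,\abs{\ip{\xi}{y}}\}\,dP(y)\le\delta.
\end{equation}
For $\sigma\in\{P,\nu\}$, $\Re\omega>0$ and $t\in\bbR$, put
\begin{align*}
f_n^\sigma(\omega,t)&=\frac1{\varphi(u_n)}\int\varphi\Bigl(u_n+\frac{\omega-it\ip{\xi}{y}}{\lambda_n}+\norm{y}^2\Bigr)d\sigma(y)\\
&=\bbE\int\exp\bigl\{-\Lambda_n\bigl(\omega-it\ip{\xi}{y}+\lambda_n\norm{y}^2\bigr)\bigr\}\,d\sigma(y).
\end{align*}
The inner integral is a bounded continuous function of $(\Lambda_n,\lambda_n)\in[0,\infty)^2$. Hence
\begin{equation}\label{eq:blowup}
f_n^\sigma(\omega,t)\to\bbE\bigl[e^{-\Lambda\omega}\,\widehat\sigma(t\Lambda\xi)\bigr],
\end{equation}
locally uniformly in $\omega$ by Montel's theorem. In particular, $f_n^P(\cdot,0)\to L$ and $f_n^\nu(\cdot,0)\to0$ uniformly on $\Delta$. Take $n$ so large that $\abs{f_n^P(\cdot,0)-L}<\delta$ on $\Delta$.

Let $B$ be the open disc with centre $L(1)$ and radius $3\delta$. By Rouch\'e's theorem, $f_n^P(\cdot,0)$ takes each value in $B$ exactly once in $\Delta$. Its inverse $g_n\colon B\to\Delta$ is holomorphic, and by symmetry under conjugation it maps real points to real points. Set $\chi_n=f_n^\nu(\cdot,0)\circ g_n$. This function is holomorphic on $B$, and $\sup_B\abs{\chi_n}\to0$. For real $\zeta\in B$, identity \eqref{eq:global} at $x=0$ gives $\chi_n(\zeta)=\chi(\varphi(u_n)\zeta)/\varphi(u_n)$.

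Now let $\omega\in\Delta$ be real with $\abs{L(\omega)-L(1)}<\delta$. We claim that
\begin{equation}\label{eq:continued}
f_n^\nu(\omega,t)=\chi_n\bigl(f_n^P(\omega,t)\bigr)\qquad\text{for }0\le t\le1.
\end{equation}
By Jensen's inequality, $\bbE\Lambda_n=1$ and \eqref{eq:smallxi},
\[ \abs{f_n^P(\omega,t)-f_n^P(\omega,0)}\le\int\bbE\min\{2,\Lambda_n\abs{\ip{\xi}{y}}\}\,dP(y)\le\delta, \]
so $f_n^P(\omega,t)\in B$ for $0\le t\le1$. By Lemma~\ref{lem:basic}(i), $f_n^\sigma(\omega,\cdot)$ is holomorphic in a strip around the real axis. Both sides of \eqref{eq:continued} are therefore holomorphic near $[0,1]$. For $t=-is$ with $s$ real and small, and $x=s\xi/(2\lambda_n)$, we have
\[ f_n^\sigma(\omega,t)=F_\sigma\bigl(x,\;u_n+\omega/\lambda_n-\norm{x}^2\bigr)/\varphi(u_n). \]
For such $t$ the two sides agree by \eqref{eq:global}, and the identity theorem proves the claim.

Taking $t=1$ in \eqref{eq:continued} and using \eqref{eq:blowup}, we get $\bbE[e^{-\Lambda\omega}\widehat\nu(\Lambda\xi)]=0$ for $\omega$ in an interval. Fix $\lambda_*>0$ in the support of $\Lambda$. Uniqueness of Laplace transforms and continuity of $\widehat\nu$ give $\widehat\nu(\lambda_*\xi)=0$. Neither $\delta$ nor $\lambda_*$ depends on $\xi$.

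Finally, choose $R$ with $P(\norm{y}>R)\le\delta/4$, and let $S_0=\int_{\norm{y}\le R}y\otimes y\,dP(y)$. The left side of \eqref{eq:smallxi} is at most $\delta/2+\ip{S_0\xi}{\xi}^{1/2}$. Thus $S=4(\delta\lambda_*)^{-2}S_0$ has the required property.
\end{proof}

\subsection{Two Inequalities}

In finite dimension, a measure with a spectral gap is annihilated by convolution with a fixed probability measure. The following approximate version holds in any dimension. It matters that $A$ can be arbitrarily large.

\begin{lemma}\label{lem:bohr}
Let $\lambda_0=0$ and $A>0$. For every sufficiently large $r$ there is a random element $Z$ of $\calX$ with $\bbP(\norm{Z}^2>r)\le1/4$ and
\[ \abs{\bbE F_\nu(x+Z,u)}\le\varphi(u)e^{-Ar}\qquad\text{for all }x\in\calX,\ u\ge0. \]
\end{lemma}
\begin{proof}
Take $S$ from Lemma~\ref{lem:gap}. Split it along its eigenvectors as $S=S'+S''$, where $S'$ acts on a finite-dimensional subspace $E$, and $S''$ acts on $E^\perp$ and has trace at most $1/(32A)$. Choose $\eta>0$ with $\norm{S}\eta^2\le1/2$.

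Let $Z'$ be a random element of $E$ with finite second moment whose characteristic function on $E$ vanishes outside the ball of radius $\eta$. For its density one can take the normalised squared modulus of a Schwartz function with spectrum in the ball of radius $\eta/2$. Let $Z''$ be an independent centred Gaussian element with covariance $4ArS''$, and set $Z=Z'+Z''$. For large $r$ we have $\bbE\norm{Z}^2\le\bbE\norm{Z'}^2+r/8\le r/4$, which gives the first claim.

If $\widehat\nu(\xi)\ne0$, then $\ip{S'\xi}{\xi}>1/2$ or $\ip{S''\xi}{\xi}>1/2$. In the first case the characteristic function of $Z'$ vanishes at $\xi$. In the second, that of $Z''$ is at most $e^{-Ar}$. Now apply Lemma~\ref{lem:basic}(ii) to the convolution of $\nu$ with the law of $-Z$.
\end{proof}

The second inequality is a standard local form of Bernstein's inequality.

\begin{lemma}\label{lem:bernstein}
Let $g$ be holomorphic near the closed unit disc. Suppose that $\abs{g}\le1$ on $[-1,1]$ and $\abs{g}\le e^{B}$ on the disc, where $B\ge1$. Then $\abs{g'(0)}\le6B$.
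\end{lemma}
\begin{proof}
The maximum principle for $\log\abs{g}$ in the upper and lower half-discs gives
\[ \log\abs{g(\zeta)}\le\frac{2B}{\pi}\Bigl\lvert\arg\frac{1+\zeta}{1-\zeta}\Bigr\rvert\le2B\abs{\zeta}\qquad\text{for }\abs{\zeta}\le1/2. \]
Cauchy's estimate on the circle $\abs{\zeta}=1/(2B)$ yields $\abs{g'(0)}\le2eB$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigidity}}

\noindent\textbf{The case $\lambda_0>0$.} For $\sigma\in\{P,\nu\}$ and fixed $x$, as $u\to\infty$,
\[ \frac{F_\sigma(x,u+s)}{\varphi(u)}=\int e^{-\lambda s}G_\sigma(x,\lambda)\,d\mu_u(\lambda)\to e^{-\lambda_0s}G_\sigma(x,\lambda_0), \]
locally uniformly in $s\ge0$. Let $0<c<G_P(x,\lambda_0)$. The solution $s$ of $F_P(x,u+s)=c\varphi(u)$ converges to the solution of $e^{-\lambda_0s}G_P(x,\lambda_0)=c$. By \eqref{eq:global},
\[ \frac{\chi(c\varphi(u))}{c\varphi(u)}\to\frac{G_\nu(x,\lambda_0)}{G_P(x,\lambda_0)}. \]
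Any two points $x$ admit a common $c$, so the right side is constant in $x$. By Lemma~\ref{lem:basic}(iii), $\nu$ is a multiple of $P$. As $\nu(\calX)=0$, we get $\nu=0$.

From now on let $\lambda_0=0$, and suppose for a contradiction that $\nu\ne0$.

\smallskip\noindent\textbf{A lower bound.} Choose a unit vector $v$ and $\omega_0\in\bbR$ with $\widehat\nu(\omega_0v)\ne0$. Write $y^\perp=y-\ip{v}{y}v$. The function
\[ \rho(\omega,\lambda)=\int e^{i\omega\ip{v}{y}-\lambda\norm{y^\perp}^2}d\nu(y) \]
is continuous on $\bbR\times[0,\infty)$ and non-zero at $(\omega_0,0)$. Hence there are a complex number $\theta$ of modulus one, a bounded open interval $J\ni\omega_0$, and $c>0$, $\lambda_1\in(0,1]$ such that $\Re(\theta\rho)\ge c$ on $J\times[0,\lambda_1]$. Let $p$ be a smooth probability density supported in $J$, and $q(t)=\int e^{i\omega t}p(\omega)d\omega$. Then $q$ is integrable, and
\[ \int_\bbR q(t)G_\nu(tv,\lambda)\,dt=\sqrt{\pi/\lambda}\int_Jp(\omega)e^{-\omega^2/(4\lambda)}\rho(\omega,\lambda)\,d\omega. \]
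Multiply by $\theta e^{-\lambda u}$, integrate against $\mu$ and take real parts. With $K_0=\sup_J\omega^2/4$ this gives
\[ \norm{q}_{L^1}\sup_x\abs{F_\nu(x,u)}\ge c\int_{(0,\lambda_1]}e^{-\lambda u-K_0/\lambda}\,d\mu(\lambda)-\norm{q}_{L^1}e^{-\lambda_1u}. \]
Since $\mu((0,\lambda_1/2])>0$, the integral is at least a positive multiple of $e^{-\lambda_1u/2}$. So for some $c'>0$ and all large $u$,
\begin{equation}\label{eq:lower0}
\sup_x\abs{F_\nu(x,u)}\ge c'\int_{(0,\lambda_1]}e^{-\lambda u-K_0/\lambda}\,d\mu(\lambda).
\end{equation}

For any $\eta\in(0,1/2)$ and all large $u_0$ we have $\mu_{u_0}((0,2\eta])>2\eta=\sum_{j\ge0}2^{-j}\eta$. Hence one of the numbers $\eps=2^{-j}\eta$ satisfies $\mu_{u_0}((\eps,2\eps])\ge\eps$. We work with such a pair $(u_0,\eps)$, where $u_0>u_*$ can be taken as large and $\eps$ as small as we wish. Put
\[ K=K_0+7,\qquad N=K/\eps,\qquad \ell=\eps^{-2},\qquad r=\frac{\ell}{400N}=\frac1{400K\eps}. \]
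The constant $K$ does not depend on the pair. Restricting the integral in \eqref{eq:lower0} to $(\eps,2\eps]$ gives, for small $\eps$,
\begin{equation}\label{eq:lower}
\sup_x\abs{F_\nu(x,u_0+3\ell)}\ge c'\eps\,\varphi(u_0)e^{-(6+K_0)/\eps}\ge\varphi(u_0)e^{-N}.
\end{equation}

\smallskip\noindent\textbf{An extremal point.} For $u>u_*$ let $m(u)=\max_xF_P(x,u)$ and $a(u)=\abs{\chi(m(u))}$. Both are continuous, and both are at most $\varphi(u)$. For any $x$, the intermediate value theorem gives $u'\ge u$ with $m(u')=F_P(x,u)$. Then $\abs{F_\nu(x,u)}=a(u')$ by \eqref{eq:global}.

Consider the entire function
\[ W(u)=\exp\bigl(-12N e^{-(u-u_0)/\ell}\bigr), \]
which on the real line is increasing and less than one. Let $\Theta$ be the maximum of $aW$ on $[u_0,\infty)$, attained at $\bar u$. By the preceding paragraph and the monotonicity of $W$,
\begin{equation}\label{eq:weighted}
\abs{F_\nu(x,u)}W(u)\le\Theta\qquad\text{for all }x\in\calX,\ u\ge u_0.
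\end{equation}
Together with \eqref{eq:lower}, this gives $\Theta\ge\varphi(u_0)\exp(-N-12Ne^{-3})$. On $[u_0,u_0+2\ell]$ we have $aW\le\varphi(u_0)\exp(-12Ne^{-2})$, which is smaller because $12(e^{-2}-e^{-3})>1$. Therefore
\begin{equation}\label{eq:extremal}
\bar u\ge u_0+2\ell,\qquad a(\bar u)\ge\Theta\ge\varphi(u_0)e^{-2N},\qquad\sup_x\abs{F_\nu(x,\bar u)}=a(\bar u).
\end{equation}

\smallskip\noindent\textbf{Slow variation in $u$.} Fix $x\in\calX$ and $u\in[\bar u-r,\bar u]$, and let
\[ g(\zeta)=\Theta^{-1}F_\nu(x,u+\ell\zeta)\,W(u+\ell\zeta). \]
Since $r\le\ell$, we have $\Re(u+\ell\zeta)\ge u_0$ for $\abs{\zeta}\le1$. By \eqref{eq:weighted}, $\abs{g}\le1$ on $[-1,1]$. By Lemma~\ref{lem:basic}(i) and \eqref{eq:extremal}, $\abs{g}\le e^{2N}e^{12N}$ on the disc. Lemma~\ref{lem:bernstein} gives $\abs{g'(0)}\le84N$. As $0\le W'/W\le12N/\ell$ on $[u_0,\infty)$, it follows that
\begin{equation}\label{eq:slow}
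\abs{\partial_uF_\nu(x,u)}\le\frac{96N}{\ell}\,\frac{\Theta}{W(u)}\le\frac{96N}{\ell}e^{12Nr/\ell}a(\bar u)\le\frac{a(\bar u)}{4r}.
\end{equation}
The last step uses $0.24\,e^{0.03}<1/4$.

\smallskip\noindent\textbf{Slow variation in $x$.} Let $\bar x$ maximise $F_P(\cdot,\bar u)$, and let $z\in\calX$ satisfy $\norm{z}^2\le r$. By convexity of $\varphi$,
\begin{align*}
F_P(\bar x+z,\bar u-\norm{z}^2)&=\int\varphi\bigl(\bar u+\norm{\bar x-y}^2+2\ip{z}{\bar x-y}\bigr)dP(y)\\
&\ge m(\bar u)+2\int\varphi'(\bar u+\norm{\bar x-y}^2)\ip{z}{\bar x-y}\,dP(y).
\end{align*}
The last term is the derivative of $F_P(\cdot,\bar u)$ at $\bar x$ in the direction $z$, so it is zero. Differentiation under the integral is allowed because $t\mapsto t\varphi'(\bar u+t^2)$ is bounded. On the other hand, $F_P(\bar x+z,\bar u)\le m(\bar u)$. Hence $F_P(\bar x+z,u)=m(\bar u)$ for some $u\in[\bar u-r,\bar u]$. For this $u$, identity \eqref{eq:global} gives $F_\nu(\bar x+z,u)=F_\nu(\bar x,\bar u)$. By \eqref{eq:slow},
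\begin{equation}\label{eq:flat}
\abs{F_\nu(\bar x+z,\bar u)-F_\nu(\bar x,\bar u)}\le a(\bar u)/4\qquad\text{whenever }\norm{z}^2\le r.
\end{equation}

\smallskip\noindent\textbf{The contradiction.} Apply Lemma~\ref{lem:bohr} with $A=1200K^2$, so that $Ar=3N$. This is permitted for small $\eps$, since $A$ is fixed and $r\to\infty$ as $\eps\to0$. We have $\abs{F_\nu(\bar x,\bar u)}=a(\bar u)$, and by \eqref{eq:extremal} the left side of \eqref{eq:flat} is at most $2a(\bar u)$ for every $z$. Therefore
\[ \varphi(u_0)e^{-3N}\ge\abs{\bbE F_\nu(\bar x+Z,\bar u)}\ge a(\bar u)-\frac{a(\bar u)}4-\frac{2a(\bar u)}{4}\ge\frac{\varphi(u_0)e^{-2N}}4. \]
This is false for $N>\log4$. Hence $\nu=0$. \qed

\section{Characterising Probability Measures Using Depth Orderings}\label{sec:order}

Two distributions are commonly compared through the depth-versus-depth plot of Liu, Parelius and Singh \cite{Liu1999}. For $U\subseteq\calX$ its population version is
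\[ \mathrm{DD}_U(P,Q)=\bigl\{\bigl(\Dk(x;P),\Dk(x;Q)\bigr)\colon x\in U\bigr\}\subset\bbR^2. \]
If $P$ and $Q$ induce the same ordering, this set lies on an increasing curve. Our main result shows that for $P\neq Q$ it always fills an area.

\begin{theorem}\label{thm:main}
Let $\calX$ be infinite-dimensional, $\kappa$ admissible, and $P\ne Q$ in $\calP(\calX)$. For every non-empty open $U\subseteq\calX$, the set $\mathrm{DD}_U(P,Q)$ has non-empty interior. In particular $U$ contains a discordant pair, and $\Dk$ has the ordinal characterisation property.
\end{theorem}
\begin{proof}
Let $U$ contain the open ball $B(x_0,2r)$, and put $O=B(x_0,r)\times(0,r^2)$. Suppose first that
\begin{equation}\label{eq:jacobian}
\partial_vF_P\,\partial_uF_Q-\partial_vF_Q\,\partial_uF_P=0\quad\text{on }O,\text{ for all }v\in\calX,
\end{equation}
where $\partial_v$ is the derivative in $x$ along $v$. By continuity and strict monotonicity in $u$, there are a ball $V\subseteq B(x_0,r)$ and an open interval $J$ such that $u_P(x,\alpha)$ is defined and less than $r^2$ for all $x\in V$ and $\alpha\in J$. Implicit differentiation and \eqref{eq:jacobian} show that all directional derivatives of $x\mapsto F_Q(x,u_P(x,\alpha))$ vanish on $V$. Thus $F_Q$ is a function of $F_P$ on the open set $\{(x,u)\colon x\in V,\ F_P(x,u)\in J\}$. Theorem~\ref{thm:rigidity} gives $Q=P$, contrary to assumption.

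So \eqref{eq:jacobian} fails at some $(x_1,u_1)\in O$ for some $v$. The map $\Psi(s,u)=(F_P,F_Q)(x_1+sv,u)$ is then a diffeomorphism near a small closed disc $\Delta$ centred at $(0,u_1)$. We choose $\Delta$ so that $(x_1+sv,u)\in O$ on it. The points $x_1+sv+\sqrt u\,e_n$ lie in $U$, and by Lemma~\ref{lem:lift} the continuous maps
\[ \Psi_n(s,u)=\bigl(\Dk(x_1+sv+\sqrt u\,e_n;P),\ \Dk(x_1+sv+\sqrt u\,e_n;Q)\bigr) \]
converge to $\Psi$ uniformly on $\Delta$. For large $n$, the curve $\Psi_n(\partial\Delta)$ has winding number $\pm1$ around every point near $\Psi(0,u_1)$. All those points belong to $\Psi_n(\Delta)\subseteq\mathrm{DD}_U(P,Q)$.

Finally, a non-empty open subset of the plane contains two points whose coordinates are oppositely ordered. They come from a discordant pair.
\end{proof}

\begin{remark}
The assumption on the dimension is necessary for every admissible $\kappa$. In $\bbR^d$, the depth of $N(0,\sigma^2I)$ equals $\int(1+2\lambda\sigma^2)^{-d/2}\exp(-\lambda\norm{x}^2/(1+2\lambda\sigma^2))\,d\mu(\lambda)$, which is strictly decreasing in $\norm{x}$ for all $\sigma$. One dummy coordinate repairs this: by Theorem~\ref{thm:rigidity}, measures on $\bbR^d$ are determined by the ordering they induce on $\bbR^{d+1}$.
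\end{remark}

\subsection{Functional Projection Depth}

Let $N_C$ be a centred Gaussian measure on $\calX$ with covariance operator $C$. The functional projection depth \cite{Cuevas2007}, in the form studied in \cite[Section 3.1]{WynneNagy}, is
\[ D_I(x;P)=\int_\calX\int_\calX\kappa_1(\abs{\ip{x-y}{v}})\,dP(y)\,dN_C(v). \]

\begin{corollary}
If $\calX$ is infinite-dimensional, $\kappa_1$ is admissible and $C$ is injective, then $D_I$ has the ordinal characterisation property.
\end{corollary}
\begin{proof}
Let $T=C^{1/2}$ and $\kappa(t)=\bbE\kappa_1(t\abs{Z})$, with $Z$ standard normal. Then $D_I(x;P)=\Dk(Tx;P\circ T^{-1})$. The function $\kappa$ has the form \eqref{eq:schoenberg}. It is admissible because we may take $\gamma<1$ for $\kappa_1$, and then $\bbE\abs{Z}^{-\gamma}<\infty$.

The range of $T$ is dense, so $P\ne Q$ implies that $\widehat P\circ T\neq\widehat Q\circ T$, that is, $P\circ T^{-1}\ne Q\circ T^{-1}$. By Theorem~\ref{thm:main}, the discordant pairs of these two measures form a non-empty open set. It contains a pair $(Tx,Tx')$.
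\end{proof}

\section{Characterising Probability Measures Using Depth Contours}\label{sec:contours}

From here on $\calX$ is infinite-dimensional. Write $\alpha_P=\max_x\Dk(x;P)$. If $R_\alpha(P)$ is also a central region of $Q$, at whatever level, then $\Dk(\cdot;Q)$ is constant on $C_\alpha(P)$. For $P\ne Q$ this can happen only at isolated levels in $(0,\alpha_P)$.

\begin{theorem}\label{thm:many}
Let $\kappa$ be admissible, and let distinct levels $\alpha_j$ converge to some $\alpha\in(0,\alpha_P)$. If $\Dk(\cdot;Q)$ is constant on each contour $C_{\alpha_j}(P)$, then $P=Q$.
\end{theorem}
\begin{proof}
Choose $\alpha'\in(\alpha,\alpha_P)$ and let $V=\{x\colon\Dk(x;P)>\alpha'\}$. For $x\in V$ and large $j$, Lemma~\ref{lem:lift} shows that $F_Q(x,u_P(x,\alpha_j))$ equals the value of $\Dk(\cdot;Q)$ on $C_{\alpha_j}(P)$. It therefore does not depend on $x$. The function $\beta\mapsto F_Q(x,u_P(x,\beta))$ is analytic on $(0,\alpha')$, so it is the same function for all $x\in V$. Theorem~\ref{thm:rigidity} applies on the open set $\{(x,u)\colon x\in V,\ F_P(x,u)<\alpha'\}$.
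\end{proof}

\smallskip\noindent\textbf{The Gauss $h$-depth.} Here $F_P(x,u)=e^{-u/2}\Dk(x;P)$, and so
\begin{equation}\label{eq:inversion}
\Dk(x;P)=\alpha\,e^{u_P(x,\alpha)/2}\qquad\text{whenever }\Dk(x;P)>\alpha.
\end{equation}
By Lemma~\ref{lem:lift}, $u_P(x,\alpha)^{1/2}$ is the limiting distance from $x$ to the contour in the directions $e_n$. Up to a constant factor, the depth inside a central region can thus be read from the shape of that region.

\begin{theorem}\label{thm:one}
Consider the Gauss $h$-depth. Suppose that $x_0$ is not a local maximum of $\Dk(\cdot;P)$, and put $\alpha=\Dk(x_0;P)$. If $\Dk(\cdot;Q)$ is constant on $C_\alpha(P)\cap U$ for some neighbourhood $U$ of $x_0$, then $P=Q$. In particular, for $0<\alpha<\alpha_P$ the set $R_\alpha(P)$ is not a central region of any other probability measure.
\end{theorem}
\begin{proof}
Let $\beta$ be the constant value, and let $B(x_0,2r)\subseteq U$. The set
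\[ V=\{x\in B(x_0,r)\colon\alpha<\Dk(x;P)<\alpha e^{r^2/2}\} \]
is open and non-empty. For $x\in V$ we have $u_P(x,\alpha)<r^2$, so the points $x+t_ne_n$ of Lemma~\ref{lem:lift} eventually lie in $C_\alpha(P)\cap U$. By that lemma and \eqref{eq:inversion},
\[ \beta=e^{-u_P(x,\alpha)/2}\Dk(x;Q)=\alpha\Dk(x;Q)/\Dk(x;P). \]
Lemma~\ref{lem:basic}(iii) gives $\alpha Q=\beta P$, and comparing total masses gives $P=Q$. For the last claim, take $x_0$ on the boundary of $\{x\colon\Dk(x;P)>\alpha\}$.
\end{proof}

We record two consequences. The first concerns the rank function of Liu and Singh \cite{Liu1993},
\[ \mathrm{rk}(x;P)=P\{y\colon\Dk(y;P)\le\Dk(x;P)\}. \]
In the second, an \emph{ellipsoid} is a set $\{x\colon\ip{A(x-c)}{x-c}\le1\}$ with $A$ bounded, symmetric and positive.

\begin{corollary}
For the Gauss $h$-depth the following hold.
\begin{enumerate}[label=(\roman*)]
\item The function $\mathrm{rk}(\cdot;P)$ determines $P$.
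\item Let $0<\alpha<\alpha_P$. Then $R_\alpha(P)$ is an ellipsoid if and only if $P$ is Gaussian, possibly degenerate.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Suppose $\mathrm{rk}(\cdot;P)=\mathrm{rk}(\cdot;Q)$. The rank function of a point mass is the indicator of its atom, so we may assume that $P$ is not a point mass. Let $X,X'\sim P$ be independent.

If $\Dk(X;P)=\alpha_P$ almost surely, then $X$ is bounded and the gradient of the depth vanishes at $X$. Taking the inner product of that gradient with $X$, integrating and symmetrising gives $\bbE[\norm{X-X'}^2e^{-\norm{X-X'}^2/2}]=0$, which is impossible. Hence, for small $p>0$, the $p$-quantile $\alpha$ of $\Dk(X;P)$ lies in $(0,\alpha_P)$. The set $R_\alpha(P)=\{x\colon\mathrm{rk}(x;P)\ge p\}$ is also a central region of $Q$, and Theorem~\ref{thm:one} applies.

(ii) One direction is Example~\ref{ex:gauss}. Conversely, let $R_\alpha(P)=\{q\le1\}$ with $q(x)=\ip{A(x-c)}{x-c}$. Choose the orthonormal sequence so that $\ip{Ae_n}{e_n}$ converges, to $a$ say. If $\Dk(x;P)>\alpha$, then $q(x)<1$, and Lemma~\ref{lem:lift} gives
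\[ 1=q(x+t_ne_n)\to q(x)+a\,u_P(x,\alpha). \]
So $a>0$, and by \eqref{eq:inversion} the function $\log\Dk(\cdot;P)$ is a quadratic polynomial on an open set. By analyticity along lines, it is one everywhere.

The probability measure $\widetilde P$ proportional to $e^{-\norm{y}^2/2}dP(y)$ therefore has a quadratic cumulant generating function, and is Gaussian. Its coordinates $y_j$ in an eigenbasis of its covariance are independent and normal. The density of $P$ with respect to $\widetilde P$ is proportional to $\prod_je^{y_j^2/2}$, so they are independent and normal under $P$ too.
\end{proof}

\smallskip\noindent\textbf{Other kernels.} Theorem~\ref{thm:one} does not extend to all admissible kernels. The following construction uses the map $z\mapsto z+tG(z)$, with $G$ a Cauchy transform, which is familiar from Biane's work on free convolution \cite{Biane1997}.

\begin{example}
Let $\kappa(t)=(1+t^2)^{-1}$, and identify $\bbR$ with the line spanned by a unit vector $e$. For $x=ae+x^\perp$ with $x^\perp\perp e$, put $z=a+i(1+\norm{x^\perp}^2)^{1/2}$. A measure $P$ on the line with Cauchy transform $\mathcal G_P(z)=\int(z-y)^{-1}dP(y)$ has depth $\Dk(x;P)=-\Im\mathcal G_P(z)/\Im z$.

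Write $z=\zeta+1/\zeta$ with $\abs{\zeta}>1$, so that $\Im\zeta\ge\Im z$. Let $P$ be the semicircle law on $[-2,2]$, for which $\mathcal G_P(z)=1/\zeta$. Put
\[ H=z+2\mathcal G_P(z)-\frac{13}2=\frac{(\zeta-6)(\zeta-1/2)}{\zeta}, \]
and define $\mathcal G$ by
\[ \frac{11}5\,\mathcal G(z)=\frac2\zeta+\frac1{5H}=\frac2\zeta+\frac{12}{55(\zeta-6)}-\frac1{55(\zeta-1/2)}. \]
Since $\abs{\zeta-1/2}\ge\abs{\zeta}/2$, the function $\mathcal G$ maps the upper half-plane holomorphically into the lower one. Also $z\mathcal G(z)\to1$ at infinity. These properties imply that $\mathcal G$ is the Cauchy transform of a probability measure $Q$ \cite[Chapter 3]{Mingo2017}. We have $Q\ne P$, because $\mathcal G$ is unbounded near $\zeta=6$.

Taking imaginary parts in $z+\frac{11}5\mathcal G(z)-\frac{13}2=H+\frac1{5H}$ gives
\[ 1-\tfrac{11}5\Dk(x;Q)=\bigl(1-2\Dk(x;P)\bigr)\Bigl(1-\frac1{5\abs{H}^2}\Bigr). \]
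The last factor is positive, as $\abs{H}\ge\Im\zeta/2\ge1/2$. Hence $R_{1/2}(P)=R_{5/11}(Q)$. The level is not extreme, since $\Dk(0;P)=(\sqrt5-1)/2>1/2$.
\end{example}

\section{Rank-Based Comparison of Distributions}\label{sec:testing}

Theorem~\ref{thm:main} turns Kendall's measure of disagreement between two rankings into a discrepancy that separates all distributions. Let $\kappa$ be admissible. For a reference measure $\Gamma\in\calP(\calX)$, let $\tau_\Gamma(P,Q)$ be the probability that two independent draws from $\Gamma$ form a discordant pair for $P$ and $Q$. The condition on the support below holds for every non-degenerate Gaussian measure.

\begin{theorem}
Suppose that the support of $\Gamma$ has non-empty interior. Then $\tau_\Gamma(P,Q)=0$ if and only if $P=Q$. Moreover, $Q_n\to P$ weakly if and only if $(Q_n)$ is tight and $\tau_\Gamma(P,Q_n)\to0$.
\end{theorem}
\begin{proof}
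Discordant pairs form an open set. For $P\ne Q$, Theorem~\ref{thm:main} provides one inside the support of $\Gamma$, so $\tau_\Gamma(P,Q)>0$.

Weak convergence implies tightness and pointwise convergence of depths. If $Q_n\to P$, each pair is therefore discordant for only finitely many $n$, and $\tau_\Gamma(P,Q_n)\to0$ by dominated convergence. Conversely, if $\tau_\Gamma(P,Q_n)\to0$ and a subsequence converges to $Q$, then Fatou's lemma gives $\tau_\Gamma(P,Q)=0$. So $Q=P$, and Prokhorov's theorem completes the proof.
\end{proof}

Tightness cannot be omitted, as $Q_n=(P+\delta_{x_n})/2$ with $\norm{x_n}\to\infty$ shows.

The observed curves can themselves serve as reference points. Let $P_n$ and $Q_n$ be the empirical measures of i.i.d.\ samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. Let $\widehat\tau_n$ be the proportion of pairs $(X_i,X_j)$, $i<j$, that are discordant for $P_n$ and $Q_n$.

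\begin{corollary}
Suppose that the support of $P$ has non-empty interior and that the law of $\Dk(X_1;P)$ has no atoms. Almost surely, $\widehat\tau_n\to0$ if $P=Q$, and $\liminf_n\widehat\tau_n\ge\tau_P(P,Q)>0$ if $P\ne Q$.
\end{corollary}
\begin{proof}
By \cite[Theorem 5]{WynneNagy}, both sample depths converge to their population versions uniformly on $\calX$, almost surely. Fix $\eta>0$ and take $n$ large. If $P=Q$, a pair can be counted in $\widehat\tau_n$ only when $\abs{\Dk(X_i;P)-\Dk(X_j;P)}\le\eta$. If $P\ne Q$, a pair is counted whenever it is discordant for $P$ and $Q$ with both depth differences larger than $\eta$ in modulus. Apply the strong law for $U$-statistics and let $\eta\downarrow0$ along a sequence.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In an infinite-dimensional Hilbert space, the ordering induced by an admissible $h$-depth determines the distribution, even when it is known only on a ball. No moment, support or smoothness conditions are needed. This strengthens the characterisation theorems of \cite{WynneNagy,WynneDuncan,Ziegel2024} for these kernels from depth values to depth ranks, and the stronger statement is false in every finite dimension. For the Gauss $h$-depth, one central region already encodes the distribution.

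Several cases remain open. We do not know whether the decay condition can be removed, so kernels such as $\kappa(t)=1/\log(e+t^2)$ are not covered. The proof also relies on positive definiteness and on the Hilbert norm. Finally, the results are qualitative. It would be useful to know how many comparisons are needed to recover a distribution to a given accuracy, and how the power of a test based on $\widehat\tau_n$ compares with that of the kernel two-sample test.

\end{document}
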